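# THE COST OF A NUMERAIRE IN NONPARAMETRIC ESTIMATION OF MONOTONE HOMOGENEOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $y=f(x)+\varepsilon$, where $f$ is a positive, nondecreasing function of $s$ variables that is homogeneous of known degree $r>0$. It is customary to divide by a numeraire and treat what remains as an ordinary regression on $s-1$ ratios. We compute the information this loses. Accuracy is measured by uniform relative error over interior directions, and lower bounds assume Gaussian errors. (i) For confidence bands whose validity rests on monotonicity, judged by their distance from a smooth $f$ with positive partial derivatives, the asymptotic efficiency of numeraire $i$ is exactly its share $x_i\partial_i f/(rf)$. (ii) For estimation without smoothness assumptions, we find the exact local minimax constant and attain it without a numeraire. The best nonnegative product kernel in the ratios has an explicit efficiency, asymptotic to $e^6/(128s)$.

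## 1. INTRODUCTION

Cost functions and constant returns production functions are both homogeneous and monotone; see Matzkin (1994). Homogeneity is usually imposed by choosing a numeraire, as when output per worker is regressed on inputs per worker. Tripathi and Kim (2003) study local linear estimators of this kind and find the efficient way to weight observations along a ray. They observe that their estimators depend on the numeraire, and they leave monotonicity for future research.

In this paper we ask how much of the sample is wasted by choosing a numeraire. As a coordinate system a numeraire is harmless. The loss comes from applying a standard method to the normalized regression, and we examine two such methods.

The first imposes monotonicity on the normalized function and constructs a confidence band. This forgets that $f$ also increases in the numeraire. At a smooth function with positive partial derivatives that restriction is slack, so one might expect it to be irrelevant. We show that, with Gaussian errors, the best band based on numeraire $i$ needs $1/p_i$ times as many observations as the best band overall to come equally close to $f$. Here $p_i=x_i\partial_if/(rf)$. By Euler's theorem, the efficiencies of the $s$ numeraires add up to one.

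The second method smooths with a product kernel in the ratios, as Tripathi and Kim do. To evaluate it we find the exact Gaussian local minimax constant for monotone homogeneous functions, among all estimators. No smoothness constant enters, and a data driven estimator that satisfies both shape restrictions attains the bound. We then find the best nonnegative product kernel for every $s$ and evaluate averages over numeraires. The last step corrects a covariance calculation in Tripathi and Kim (2003).

The closest work on bands is by Dümbgen (2003) and, for several regressors, Datta, Mukherjee, and Sen (2024). They treat monotone regression without homogeneity, and the lower bound for our normalized problem is in essence theirs. Our comparison also requires the bound under both restrictions, and bands that attain each bound uniformly. The testing argument follows Dümbgen and Spokoiny (2001). Our bands use the intersection–union principle (Berger, 1982); for bands selected by a test, see also Hoffmann and Nickl (2011).

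Exact constants in the uniform norm go back to Korostelev (1993) and Donoho (1994), whose optimal recovery method we use. Bertin (2004) treats anisotropic Hölder classes, Gaïffas (2007) treats random designs, and Armstrong and Kolesár (2020) compare kernels through worst case bias and variance. For other uses of homogeneity, see Lewbel and Linton (2007) and Park, Jeong, and Simar (2010). To our knowledge, the efficiency of a numeraire has not been computed before, nor have the constants for monotone homogeneous functions of three or more variables.

Section 2 states the assumptions, and Section 3 constructs the procedures. Section 4 contains the main results, and Section 5 gives numerical values. Section 6 discusses combinations of numeraires, and Section 7 concludes. Proofs are in the Appendixes.

We use the following notation. Let $s\ge2$, $d=s-1$, and
$$a_n=(\log n/n)^{1/(s+1)},\qquad \lambda=2d/(d+2).$$
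The *direction* $u(x)$ of $x\in\mathbb R^s_{++}$ is the class of $\log x$ in $E=\mathbb R^s/\mathbb R\mathbf 1$, and $u_j=u(x_j)$. For each $i$, the differences $(v_l-v_i)_{l\ne i}$ are coordinates on $E$, and all these charts give the same Lebesgue measure. We use the norm $\|v\|=\max_l v_l-\min_l v_l$, so that $\|u(x)-u(z)\|$ is Hilbert's projective distance. The letter $C$ denotes a generic constant.

## 2. THE SETUP

Let $y_j=f(x_j)+\varepsilon_j$ for $j=1,\dots,n$. Let $\mathcal M$ be the set of positive functions on $\mathbb R^s_{++}$ that are homogeneous of degree $r$ and nondecreasing in every coordinate. Define $\mathcal M_i\supset\mathcal M$ by dropping monotonicity in coordinate $i$. Thus $\mathcal M_i$ is the model obtained by normalizing with numeraire $i$ and imposing monotonicity in the ratios.

**Assumption 2.1.**

(i) The pairs $(x_j,\varepsilon_j)$ are i.i.d., with a law that does not depend on $n$ or $f$, and $\mathbb E(\varepsilon|x)=0$.

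(ii) The support $S\subset\mathbb R^s_{++}$ of $x$ is compact and convex with nonempty interior, and $x$ has a continuous positive density on $S$.

(iii) $\sigma^2(x)=\operatorname{var}(\varepsilon|x)$ is continuous and positive on $S$, and $\mathbb E(e^{|\varepsilon|/C}|x)\le2$.

(iv) $f\in\mathcal M$, and $r>0$ is known.

(v) The set $U$ of directions of interest is the closure of a nonempty open set and lies in the interior of $u(S)$. We put $X=\{x:u(x)\in U\}$.

These conditions are maintained throughout. The *Gaussian case* is the one in which $\varepsilon|x\sim\mathrm N(0,\sigma^2(x))$.

Let $h$ be the density of $u(x)$, and write $\langle\phi\rangle(u)=h(u)\,\mathbb E\{\phi(x)|u(x)=u\}$. This is an integral over a chord of $S$. By (ii), it is continuous on the interior of $u(S)$ whenever $\phi$ is continuous. The information in direction $u$ is
$$I_f(u)=\langle f^2/\sigma^2\rangle(u).$$
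Its reciprocal is the analog, for relative error, of the variance bound in equation (9) of Tripathi and Kim (2003).

We call $f\in\mathcal M$ *regular* if it is twice continuously differentiable with positive first partial derivatives. Its shares $p_l(u)=x_l\partial_lf(x)/\{rf(x)\}$ are then positive and sum to one.

## 3. ESTIMATION HEURISTICS

Put $L_z(x)=\min_l(x_l/z_l)^r$ and $H_z(x)=\max_l(x_l/z_l)^r$. Comparing $x$ with multiples of $z$ gives, for $f\in\mathcal M$,
$$f(z)L_z(x)\le f(x)\le f(z)H_z(x).\tag{1}$$
This is the familiar nonexpansiveness of monotone homogeneous maps (cf. Crandall and Tartar, 1980).

For $f\in\mathcal M_i$, the left inequality still holds when coordinate $i$ attains the minimum, and the right one when it attains the maximum. Each observation therefore selects its own numeraire for comparison with $z$. A fixed numeraire uses only one of the $s$ cones $\mathcal C_i=\{v:v_i=\min_lv_l\}$ for an upper confidence limit, and its reflection for a lower limit.

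At a regular $f$, the logarithmic slack in the left inequality of (1) is approximately $rG_p(u(x)-u(z))$, where
$$G_p(v)=p'v-\min_lv_l .$$
Raising $\log f(z)$ by $c$ thus forces a bump of approximate shape $(c-rG_p)_+$. The substitution $t_l=rp_l(v_l-v_i)/c$ gives
$$\int_{\mathcal C_i}(c-rG_p(v))_+^2\,dv=p_i\,\frac{2c^{s+1}}{(s+1)!\,r^{d}\prod_lp_l}.\tag{2}$$
So cone $i$ carries the fraction $p_i$ of the bump's squared norm. This suggests the constants
$$c_0(u)=\left\{\frac{(s-1)\,s!\,r^{s-1}\prod_lp_l(u)}{I_f(u)}\right\}^{1/(s+1)},\qquad c_i(u)=\frac{c_0(u)}{p_i(u)^{1/(s+1)}}.\tag{3}$$
They solve $I_f\int(c-rG_p)_+^2=\lambda$, with the integral taken over $E$ and over $\mathcal C_i$, respectively.

To construct a band, set aside $\lfloor n/\log n\rfloor$ observations for the pilot estimators of Lemma A.2. These are crude estimators $\bar f,\bar\sigma^2,\bar I$ and a local linear estimator $\check f$ with estimated shares $\check p$. Whenever pilots are used, sums run over the remaining observations.

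Fix $\tau>0$, and let $\check c$ be $1+\tau$ times the plug-in estimate of $c_0$. The candidate limits are $f^\pm=\check f\exp(\pm\check ca_n)$. With $k(c,p,v)=(c-rG_p(v))_+$ and $u=u(z)$, define
$$W_j^\pm=k\Big(\check c(u),\check p(u),\pm\frac{u_j-u}{a_n}\Big)\frac{\bar f(x_j)}{\bar\sigma^2(x_j)}.$$
Report $[f^-,f^+]$ if all pilots are defined and positive and, for every $z\in X$,
$$\begin{aligned}\sum_jW_j^+\{f^+(z)L_z(x_j)-y_j\}&>(\log n)^{1/4}\Big\{\sum_j(W_j^+)^2\Big\}^{1/2},\\ \sum_jW_j^-\{y_j-f^-(z)H_z(x_j)\}&>(\log n)^{1/4}\Big\{\sum_j(W_j^-)^2\Big\}^{1/2}.\end{aligned}\tag{4}$$
Otherwise report $[0,\infty]$.

The band for numeraire $i$ uses $c_i$ in place of $c_0$. It also multiplies $k$ by the cutoff $\min\{1,\eta^{-1}\min_{l\ne i}(t_l)_+\}$, which vanishes outside $\mathcal C_i$. Here $t_l$ is as above, and $\eta>0$ is a small constant depending only on $\tau$ and $s$.

**LEMMA 3.1.** *For every $n\ge3$ and $f\in\mathcal M$, the first band contains $f$ on all of $X$ with probability at least $1-\sup\sigma^2/\sqrt{\log n}$. The band for numeraire $i$ has the same property for every $f\in\mathcal M_i$.*

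We turn to estimation. The loss is $\Delta(\hat f,f)=\sup_X|\log(\hat f/f)|$, taken to be infinite unless $\hat f>0$ on $X$. The local worst case constant of an estimator is
$$\mathcal R(\hat f,f)=\inf\big\{c:\ \mathbb P_{f_n}\{\Delta(\hat f,f_n)>ca_n\}\to0\text{ for all }f_n\in\mathcal M\text{ with }\sup_S|f_n-f|\to0\big\}.$$

Let $K_u(v)$ be Lipschitz on $U\times E$, have bounded support, and be an even probability density in $v$. Let $\delta$ be a continuous positive weight. Let $q(x)=\prod_lx_l^{r\pi_l}$ for a probability vector $\pi$, so that numeraire $i$ corresponds to $\pi_i=1$. With $u=u(x)$, put
$$\hat f(x)=q(x)\,\frac{\sum_jK_u((u_j-u)/a_n)\,\delta(x_j)q(x_j)y_j}{\sum_jK_u((u_j-u)/a_n)\,\delta(x_j)q(x_j)^2}.\tag{5}$$

By a *kernel estimator* we mean one of the following.

(a) An estimator of the form (5).

(b) The $\delta$-weighted local linear estimator of Tripathi and Kim (2003, Sect. 6), with numeraire $i$, bandwidth $ba_n$, and an even Lipschitz density $\kappa$ of compact support. This includes their direct and projection based estimators. With $w_l=x_l/x_i$, its kernel is $K_u(v)=\prod_{l\ne i}(w_l/b)\,\kappa(w_l(v_l-v_i)/b)$.

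(c) A fixed convex combination of finitely many such estimators. Its kernel is the same combination of their kernels.

Write $m(K)=\int\|v\|K(v)\,dv$ and $R(K)=\int K^2$.

**LEMMA 3.2.** *In the Gaussian case, every kernel estimator satisfies*
$$\mathcal R(\hat f,f)\ge\max_{u\in U}\left[\frac r2\,m(K_u)+\Big\{\frac{\lambda R(K_u)}{I_f(u)}\Big\}^{1/2}\right].\tag{6}$$
*If every component uses $\delta=1/\sigma^2$, the reverse inequality holds, with or without Gaussian errors.*

## 4. COMPARING PROCEDURES WITH AND WITHOUT A NUMERAIRE

Write $\mathcal M_0=\mathcal M$. A band has *level $1-\alpha$ over $\mathcal M_i$* if the infimum over $\mathcal M_i$ of its simultaneous coverage probability on $X$ has limit inferior at least $1-\alpha$.

**THEOREM 4.1.** *Let $i\in\{0,1,\dots,s\}$, let $\tau\in(0,1)$, and let $f$ be regular.*

*(i) In the Gaussian case, for every band $[f^-,f^+]$ of level $1-\alpha$ over $\mathcal M_i$, every nonempty open $O\subset U$, and either sign,*
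$$\limsup_n\mathbb P_f\big\{\pm\log(f^\pm(x)/f(x))<(1-\tau)c_i(u(x))a_n\text{ whenever }u(x)\in O\big\}\le\alpha .$$

*(ii) The corresponding band of Section 3 has coverage tending to one uniformly over $\mathcal M_i$. Under $f$, it satisfies*
$$\pm\log(f^\pm(x)/f(x))=\{1+\tau+o_p(1)\}\,c_i(u(x))\,a_n\quad\text{uniformly on }X.$$

Thus $c_ia_n$ is the smallest uniform distance from $f$ that the limits of a band valid over $\mathcal M_i$ can achieve. By (3), $c_ia_{n/p_i}\sim c_0a_n$. In terms of sample size, *the efficiency of numeraire $i$ is $p_i$.*

**Example 4.1.** Suppose that the true technology is Cobb–Douglas with labor share $2/3$ and capital share $1/3$. Imposing monotonicity on output per worker wastes one third of the sample. Imposing it on output per unit of capital wastes two thirds. For a regular cost function, Shephard's lemma shows that the efficiency of a numeraire price is the cost share of that input.

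For estimation, consider the kernel
$$K_*(v)=(1-\|v\|)_+ .$$
This is the measure of the set of $t$ for which $v+t\mathbf 1\in[0,1]^s$. Hence $K_*$ is the uniform kernel in all $s$ logarithmic coordinates, integrated along rays. In approximation theory it is the linear box spline (de Boor, Höllig, and Riemenschneider, 1993). The ball $\{\|v\|\le t\}$ consists of $s$ cubes of volume $t^d$, so
$$R(K_*)=\frac2{s+1},\qquad m(K_*)=\frac{s-1}{s+1}.\tag{7}$$

Define
$$b_*(f)=\left\{\frac{4(s-1)}{r^2\min_UI_f}\right\}^{1/(s+1)},\qquad c_*(f)=\frac r2\,b_*(f).$$
Let $\bar b$ be $b_*$ with $\bar I$ in place of $I_f$. Compute $\hat f$ from (5) with kernel $\bar b^{-d}K_*(v/\bar b)$, weight $1/\bar\sigma^2$, and $\pi_l=1/s$. Then set
$$\hat f_*(x)=\sup_{z\in X}\hat f(z)L_z(x).$$
If $\hat f/q$ is not well defined, positive, and bounded on $X$, set $\hat f_*=q$. In either case $\hat f_*\in\mathcal M$.

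**THEOREM 4.2.**

*(i) In the Gaussian case, for every $f\in\mathcal M$, every $c<c_*(f)$, and every estimator $\hat f$, there are $f_n\in\mathcal M$ converging to $f$ uniformly on $S$ such that $\mathbb P_{f_n}\{\Delta(\hat f,f_n)>ca_n\}\to1$.*

*(ii) For every $\tau>0$ and $B>1$,*
$$\sup_{f\in\mathcal M:\ 1/B\le f(\mathbf 1)\le B}\mathbb P_f\{\Delta(\hat f_*,f)>(1+\tau)c_*(f)a_n\}\to0 .$$

For $s=2$ and constant $I_f$, $c_*$ is Korostelev's constant for Lipschitz bound $r/2$.

Now rescale a kernel $K$ by a bandwidth factor $b$. At a minimizer of $I_f$, the bracket in (6) becomes $rbm(K)/2+\{\lambda R(K)/(b^d\min_UI_f)\}^{1/2}$. By (7), its minimum over $b$ is $c_*(f)\operatorname{eff}(K)^{-1/(s+1)}$, where
$$\operatorname{eff}(K)=\frac{m(K_*)^dR(K_*)}{m(K)^dR(K)}.\tag{8}$$
Thus $\operatorname{eff}(K)$ is the efficiency of $K$, in terms of sample size, relative to the best of all estimators.

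**THEOREM 4.3.** *Among all product densities $K(v)=\prod_{l\ne i}\kappa_l(v_l-v_i)$, the largest efficiency is*
$$e_s=\frac2{s+1}\Big(\frac{s-1}{s+1}\Big)^{s-1}\Big(2\int_{1/2}^1\sqrt{1-t^{s-1}}\,dt\Big)^{-2(s-1)}.$$
*It is attained with identical, even, compactly supported Lipschitz factors, and $se_s\to e^6/128\approx3.15$ as $s\to\infty$.*

In particular, in the Gaussian case every local linear estimator of type (b) has $\mathcal R(\hat f,f)\ge e_s^{-1/(s+1)}c_*(f)$. This holds for every numeraire, weight, and choice of units.

## 5. NUMERICAL VALUES

Table 1 evaluates the formulas in Theorems 4.1 and 4.3 and in Proposition 6.1 below.

**Table 1.** Asymptotic efficiency in terms of sample size

| $s$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Best band, one numeraire, equal shares | 0.50 | 0.33 | 0.25 | 0.20 | 0.10 | 0.05 |
| Best product kernel, one numeraire | 1.00 | 0.88 | 0.74 | 0.63 | 0.32 | 0.16 |
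| Uniform kernel, one numeraire | 0.89 | 0.72 | 0.58 | 0.47 | 0.22 | 0.11 |
| Uniform kernel, all numeraires averaged | 0.89 | 0.86 | 0.84 | 0.81 | 0.74 | 0.70 |

Because convergence is slow, the effect on the error is much smaller than the effect on the required sample size. For $s=10$, an efficiency of $0.32$ increases the error by about 11%.

## 6. DISCUSSION

Tripathi and Kim (2003, Sect. 6 and note 8) propose combining local linear estimators across numeraires. They take the asymptotic covariances to be zero because the estimators are evaluated at different points. However, those points represent the same ray in different charts, so the smoothing windows overlap.

To see the effect, evaluate at $x=\mathbf 1\in X$ with a common weight, kernel, and bandwidth. After rescaling, the kernel in their linear representation (13) for numeraire $i$ converges to $\prod_{l\ne i}\kappa(v_l-v_i)$. The remaining factors agree across numeraires on this ray. Multiply the kernels for $i\ne i'$, set $v_i=0$ and $v_{i'}=t$, and integrate out the other coordinates. The limiting correlation is
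$$\rho=\frac{\int\kappa(t)^2\,\{(\kappa*\kappa)(t)\}^{s-2}\,dt}{(\int\kappa^2)^{s-1}}>0 .\tag{9}$$
For $s=2$ it equals one. Averaging still helps for larger $s$, as the next result shows.

**PROPOSITION 6.1.**

*(i) A convex combination of $k$ product densities, in any numeraires, has efficiency at most $ke_s$.*

*(ii) The equal mixture over $k$ distinct numeraires of uniform product densities of common width has efficiency*
$$\frac{m(K_*)^dR(K_*)}{\{1-2(1-2^{-s})/s\}^{d}}\cdot\frac{k}{1+(k-1)\rho_s},\qquad\rho_s=\frac{2(1-2^{-d})}{d}.$$
*As $s\to\infty$, this is asymptotic to $2k/(s+2k)$, uniformly in $k\le s$. For $k=s$ it tends to $2/3$.*

Uniform kernels are not Lipschitz, but Lipschitz approximations have efficiencies arbitrarily close to these values. With zero covariances, the efficiency for $k=s$ would tend to two, contradicting Theorem 4.2.

The idea that numeraires supply uncorrelated information is correct for the one-sided statistics in (4). Their cones have disjoint interiors, and (2) shows how the information is divided among them.

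## 7. CONCLUSION

Our asymptotic results suggest the following guidelines when $f$ is monotone and homogeneous.

(i) When constructing a band, impose monotonicity in all $s$ coordinates. If it is imposed only in the ratios, choose as numeraire the variable with the largest share.

(ii) For worst case uniform accuracy, use $K_*$ with inverse variance weights. Its bandwidth depends on $r$ and the estimable quantity $\min_UI_f$, and requires no smoothness constant.

(iii) When averaging kernel estimators over numeraires, account for their positive correlation.

Theorem 4.1 concerns the distance of each confidence limit from $f$; we do not determine the optimal constant for total width. We have also not treated boundary directions or concavity.

## REFERENCES

Armstrong, T.B. & M. Kolesár (2020) Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

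Berger, R.L. (1982) Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 295–300.

Bertin, K. (2004) Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* 10, 873–888.

Crandall, M.G. & L. Tartar (1980) Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* 78, 385–390.

Datta, A., S. Mukherjee, & B. Sen (2024) Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

de Boor, C., K. Höllig, & S. Riemenschneider (1993) *Box Splines*. New York: Springer.

Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probability Theory and Related Fields* 99, 145–170.

Dümbgen, L. (2003) Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.

Dümbgen, L. & V.G. Spokoiny (2001) Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

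Gaïffas, S. (2007) Sharp estimation in sup norm with random design. *Statistics & Probability Letters* 77, 782–794.

Hoffmann, M. & R. Nickl (2011) On adaptive inference and confidence bands. *Annals of Statistics* 39, 2383–2409.

Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications* 38, 737–743.

Lewbel, A. & O. Linton (2007) Nonparametric matching and efficient estimators of homothetically separable functions. *Econometrica* 75, 1209–1227.

Masry, E. (1996) Multivariate local polynomial regression for time series: Uniform strong consistency and rates. *Journal of Time Series Analysis* 17, 571–599.

Matzkin, R. (1994) Restrictions of economic theory in nonparametric methods. In R. Engle & D. McFadden (eds.), *Handbook of Econometrics*, vol. IV. Amsterdam: Elsevier.

Park, B.U., S.-O. Jeong, & L. Simar (2010) Asymptotic distribution of conical-hull estimators of directional edges. *Annals of Statistics* 38, 1320–1340.

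Tripathi, G. & W. Kim (2003) Nonparametric estimation of homogeneous functions. *Econometric Theory* 19, 640–663.

von Bahr, B. & C.-G. Esseen (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

## APPENDIX A: TECHNICAL DETAILS—CONFIDENCE BANDS

Write $v_j=(u_j-u)/a_n$ for the rescaled direction of observation $j$, and recall that $na_n^{d+2}=\log n$.

**LEMMA A.1.** *For each $n$, let $(x_j,\xi_j)$ be i.i.d. with $\mathbb E(e^{|\xi|/C}|x)\le2$ and $\mathbb E(\xi^2|x)\le\phi(x)+o(1)$ uniformly, where $\phi$ is continuous. Let $\Theta$ be a compact Euclidean set. Suppose that $k_n(\theta,v)$ is $C$-Lipschitz on $\Theta\times E$, vanishes for $\|v\|>C$, and converges uniformly to $k$. Put $Z_n=(na_n^d)^{-1}\sum_jk_n(\theta,v_j)\xi_j$. Then, uniformly on $U\times\Theta$,*
$$|Z_n-\mathbb EZ_n|\le a_n\Big[\Big\{\lambda\langle\phi\rangle(u)\int k(\theta,v)^2dv\Big\}^{1/2}+o_p(1)\Big].$$

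**Proof.** Put $V(u,\theta)=\langle\phi\rangle(u)\int k^2$, which is continuous. A summand $Y=k_n\xi$ is nonzero with probability $O(a_n^d)$, and $\mathbb EY^2\le a_n^d\{V+o(1)\}$. For small $t$,
$$\log\mathbb Ee^{t(Y-\mathbb EY)}\le\mathbb E(e^{tY}-1-tY)\le t^2\mathbb EY^2/2+C|t|^3a_n^d .$$
Let $V'\ge V$ be bounded away from zero and infinity, and let $y>0$ be bounded. Markov's inequality with $t=\pm a_ny/V'$ gives
$$\mathbb P(|Z_n-\mathbb EZ_n|>ya_n)\le2n^{-y^2/(2V')+o(1)}.$$

Fix $\eta>0$. The product of an $\eta a_n$-net of $U$ and an $\eta$-net of $\Theta$ has $O(n^{\lambda/2})$ points. A union bound with $V'=V+\eta$ and $y^2=(\lambda+\eta)V'$ controls all of them.

Next take an $n^{-2}$-net of $U\times\Theta$, which has polynomially many points. The increment from any of its points to the nearest coarse point has summands with second moment at most $C\eta^2a_n^d$. By the same tail bound, all these centered increments are at most $C'\eta a_n$ with probability tending to one, where $C'$ does not depend on $\eta$.

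Finally, passing from the fine net to arbitrary points costs at most $Cn^{-2}a_n^{-d-1}(n^{-1}\sum|\xi_j|+\mathbb E|\xi|)=o_p(a_n)$. Let $\eta\downarrow0$. ∎

In particular, if $\phi_n\to\phi$ uniformly and $\phi$ is continuous, then
$$(na_n^d)^{-1}\sum_jk(v_j)\phi_n(x_j)=\langle\phi\rangle(u)\int k+o_p(1)\tag{A.1}$$
uniformly on $U$. Dominating an indicator by a Lipschitz function shows that $\#\{j:\|v_j\|\le C\}=O_p(na_n^d)$ uniformly. Hence (A.1) is also uniform over all $C$-Lipschitz $k$ supported in a fixed ball, because this family is totally bounded in the uniform norm.

**LEMMA A.2.** *From $N=\lfloor n/\log n\rfloor$ observations one can construct pilots with the following properties.*

*(i) If the regression function is $f_n\in\mathcal M$ and $f_n\to f\in\mathcal M$ uniformly on $S$, then $\bar f\to f$ and $\bar\sigma^2\to\sigma^2$ on $S$, and $\bar I\to I_f$ on $U$, uniformly in probability.*

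*(ii) Under a fixed regular $f$, $\Delta(\check f,f)=o_p(a_n)$ and $\check p\to p$ uniformly on $U$ in probability.*

**Proof.** (i) Take an $\ell$-net of $S$ with $\ell=N^{-1/(3s)}$ and $O(\ell^{-s})$ points. By convexity, the ball of radius $\ell$ about each point has probability at least $\ell^s/C$. Let $\bar f(x)$ and $\bar\sigma^2(x)$ be the sample mean and variance of $y$ in the ball about the net point nearest to $x$. Apply Chebyshev's inequality to the counts and the first two sample moments. The total failure probability at any fixed tolerance is $O(\ell^{-2s}/N)\to0$, and continuity removes the bias. Now put
$$\bar I(u)=(Na_N^d)^{-1}\sum_{j\le N}K_*((u_j-u)/a_N)\,\bar f(x_j)^2/\bar\sigma^2(x_j)$$
and apply (A.1).

(ii) Use the direct local linear estimator with any numeraire, an even compactly supported Lipschitz kernel, and bandwidth $b=n^{-1/(s+2)}$. Its design matrix converges uniformly to a positive definite limit. Taylor's theorem and Bernstein's inequality on an $n^{-2}$-net give the standard uniform error $O_p(b^2+\{\log N/(Nb^d)\}^{1/2})$ for the level, and $b^{-1}$ times this for the slopes (cf. Masry, 1996). These errors are $o_p(a_n)$ and $o_p(1)$, respectively. The level and slopes determine $d$ shares, and the last is one minus their sum. ∎

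We may therefore condition on the pilot sample and treat the pilots as deterministic convergent sequences. Removing $N=o(n)$ observations does not affect Lemma A.1.

**Proof of Lemma 3.1.** Condition on the pilot sample and all regressors. Coverage can fail only if the candidate band misses $f$ and is reported. Suppose that it misses at $z$, say $f(z)>f^+(z)$. This point can be chosen using only $f$ and the pilots.

By (1), or its version for $\mathcal M_i$, we have $f^+(z)L_z(x_j)\le f(x_j)$ whenever $W_j^+>0$. Hence (4) requires
$$-\sum_jW_j^+\varepsilon_j>(\log n)^{1/4}\Big\{\sum_j(W_j^+)^2\Big\}^{1/2}.$$
By Chebyshev's inequality, this has probability at most $\sup\sigma^2/\sqrt{\log n}$. The case $f(z)<f^-(z)$ is symmetric. ∎

**Proof of Theorem 4.1.** Let $z\in X$, $u=u(z)$, and $u(x)=u+a_nv$. Uniformly for bounded $v$, Taylor's theorem gives
$$\begin{aligned}\log\frac{f(x)}{f(z)L_z(x)}&=ra_nG_{p(u)}(v)+O(a_n^2),\\ \log\frac{f(z)H_z(x)}{f(x)}&=ra_nG_{p(u)}(-v)+O(a_n^2).\end{aligned}\tag{A.2}$$
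Also $G_p(v)\ge\|v\|\min_lp_l$. Both left sides of (A.2) are nondecreasing along each ray $\{tv:t\ge0\}$. To see this, normalize $\min_l v_l=0$ in the first and $\max_l v_l=0$ in the second, and use monotonicity.

(i) For $z$ with $u(z)\in O$, put
$$f_z=\max\{f,\ e^{(1-\tau)c_i(u(z))a_n}f(z)L_z\}.$$
If $i\ge1$, replace $L_z(x)$ here by zero unless $u(x)-u(z)\in\mathcal C_i$. In either case $f_z\in\mathcal M_i$. By the preceding remarks, $f_z=f$ outside a ball of directions of radius $Ca_n$. Choose $M\asymp a_n^{-d}$ points $z_k$ for which these balls are disjoint. Then $2\log M\sim\lambda\log n$.

Given the regressors, the likelihood ratios $\Lambda_k$ of $f_{z_k}$ to $f$ are independent under $f$. They have the form $\exp(D_k\zeta_k-D_k^2/2)$, with $\zeta_k$ standard normal and
$$D_k^2=\sum_j\frac{(f_{z_k}-f)^2(x_j)}{\sigma^2(x_j)}\le\{(1-\tau)^{s+1}\lambda+o_p(1)\}\log n$$
uniformly in $k$. This follows from (A.1), (A.2), and (3). For $i\ge1$, the indicator of $\mathcal C_i$ is first approximated from above by Lipschitz functions.

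Thus $\max_kD_k^2\le2(1-\tau)\log M$ with probability tending to one. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_k|^{1+\tau}\le2\sum\mathbb E|Y_k|^{1+\tau}$ for independent centered $Y_k$. Conditionally on such regressors, it yields
$$\mathbb E\Big|M^{-1}\sum_k\Lambda_k-1\Big|^{1+\tau}\le CM^{-\tau}M^{\tau(1+\tau)(1-\tau)}=CM^{-\tau^3}.$$
So $M^{-1}\sum_k\mathbb P_{f_{z_k}}$ and $\mathbb P_f$ have total variation distance $o(1)$. On the event in (i), the band misses every $f_{z_k}$. That event therefore has $\mathbb P_f$-probability at most $\alpha+o(1)$.

For the lower limit, use $\min\{f,e^{-(1-\tau)c_i(u(z))a_n}f(z)H_z\}$. When $i\ge1$, replace $H_z(x)$ by $\infty$ unless $u(x)-u(z)\in-\mathcal C_i$. The argument is unchanged.

(ii) Coverage follows from Lemma 3.1. By Lemma A.2, the candidate limits have the stated expansion. It remains to show that (4) holds for all $z\in X$ with probability tending to one.

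Let $\Theta$ be a compact neighborhood of the range of $((1+\tau)c_i,p)$, within the product of $(0,\infty)$ and the open simplex. Divide either inequality in (4) by $na_n^{d+1}$. By (A.1), its right side becomes $O_p((\log n)^{-1/4})$ uniformly.

On the left, apply (A.1) and (A.2) to the regression function, and Lemma A.1 to the errors with $\xi=\varepsilon\bar f/\bar\sigma^2$. With $c=(1+\tau)c_i(u)$, the left side is uniformly at least
$$I_f\int k\,(c-rG_p)-\Big(\lambda I_f\int k^2\Big)^{1/2}-o_p(1).$$
For $i=0$, the ratio of the first term to the second is $(1+\tau)^{(s+1)/2}>1$, by (2) and (3). The same holds for $i\ge1$ if the cutoff is replaced by the indicator of $\mathcal C_i$. In the variables $t_l$, the actual cutoff changes this ratio by a factor that depends only on $(\eta,s)$ and tends to one as $\eta\downarrow0$. For small $\eta$, the difference of the two terms is therefore bounded away from zero on $U$. ∎

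## APPENDIX B: TECHNICAL DETAILS—KERNEL ESTIMATORS

**LEMMA B.1.** *Let $f\in\mathcal M$, let $b>0$, and let $O\subset U$ be open and nonempty. There are $M=n^{\lambda/2-o(1)}$ points $z_k$ with directions in $O$, numbers $\theta_k>0$, and functions $f_\omega\in\mathcal M$ indexed by $\omega\in\{-1,1\}^M$, such that:*

*(i) the sets $\mathcal B_k=\{x:\|u(x)-u(z_k)\|\le ba_n\}$ are disjoint, and all $f_\omega$ agree outside their union;*

*(ii) on $\mathcal B_k$, $f_\omega$ equals $A_k=\theta_ke^{rba_n/2}L_{z_k}$ if $\omega_k=1$ and $B_k=\theta_ke^{-rba_n/2}H_{z_k}$ if $\omega_k=-1$;*

*(iii) $\max_\omega\sup_S|f_\omega-f|\to0$.*

**Proof.** Let $t=1/\log n$ and $f^0(x)=f(x)^{1-t}\prod_lx_l^{rt/s}$, so that $f^0\in\mathcal M$. The mean of the coordinates of $v$ is at least $\|v\|/s$ away from both their minimum and their maximum. Hence (1) gives, with $v=u(x)-u(z)$,
$$f^0(z)L_z(x)e^{rt\|v\|/s}\le f^0(x)\le f^0(z)H_z(x)e^{-rt\|v\|/s}.\tag{B.1}$$
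Choose $M\asymp(t/a_n)^d$ points with directions in $O$ more than $2sba_n/t$ apart, and put $\theta_k=f^0(z_k)$. The functions
$$\max\{A_k,\min(f^0,B_k)\}\qquad\text{and}\qquad\min\{B_k,\max(f^0,A_k)\}$$
belong to $\mathcal M$ and are within a factor $e^{rba_n/2}$ of $f^0$. Moreover,
$$\log(A_k/B_k)=r\{ba_n-\|u(x)-u(z_k)\|\}.\tag{B.2}$$
They therefore equal $A_k$ and $B_k$, respectively, on $\mathcal B_k$. Outside $\mathcal B_k$, both equal the median of $A_k,f^0,B_k$. By (B.1), both equal $f^0$ at distance $sba_n/(2t)$ or more from $u(z_k)$.

Within distance $sba_n/t$ of $u(z_k)$, let $f_\omega$ be the first or second function according to $\omega_k$. Elsewhere let it be $f^0$. The result is homogeneous and agrees near every point with a member of $\mathcal M$, so it belongs to $\mathcal M$. ∎

**Proof of Lemma 3.2.** Let $f_n\in\mathcal M$ converge to $f$ uniformly on $S$. We first show that estimators of types (a) and (b) satisfy, uniformly on $X$,
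$$\frac{\hat f(x)}{f_n(x)}-1=\beta_n(u)+\frac{\sum_jK_u(v_j)\delta(x_j)f(x_j)\varepsilon_j}{na_n^d\,\langle\delta f^2\rangle(u)}+o_p(a_n),\tag{B.3}$$
where
$$\beta_n(u)=\frac12\int K_u(v)\log\frac{f_n(xe^{a_nv})f_n(xe^{-a_nv})}{f_n(x)^2}\,dv .$$

Regard $g_n=f_n/q$ and $g=f/q$ as functions on $E$. By (1), their logarithms are $r$-Lipschitz. Write $\delta_j=\delta(x_j)$ and $q_j=q(x_j)$. For (5), the left side of (B.3) equals
$$\frac{\sum_jK_u(v_j)\delta_jq_j^2\{g_n(u_j)/g_n(u)-1\}}{\sum_jK_u(v_j)\delta_jq_j^2}+\frac{\sum_jK_u(v_j)\delta_jq_j\varepsilon_j}{g_n(u)\sum_jK_u(v_j)\delta_jq_j^2}.$$
By the uniform form of (A.1), the first term is $\int K_u(v)\log\{g_n(u+a_nv)/g_n(u)\}dv+o_p(a_n)$. Since $K_u$ is even, this integral equals $\beta_n(u)$.

In the second numerator, write $q_j=f(x_j)/g(u_j)$. Replacing $g(u_j)$ by $g(u)$ costs $o_p(a_n)$. This follows from Lemma A.1 with $\theta=u$ and $k_n=K_u(v)\{g(u)/g(u+a_nv)-1\}\to0$. Applying (A.1) to the denominator proves (B.3) for type (a).

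For type (b), take $q=x_i^r$. The arguments of $\kappa$ are $w_l(e^{a_n(v_l-v_i)}-1)/(ba_n)$. The normalized kernel is thus uniformly Lipschitz and converges uniformly to $K_u$. Hence (B.3) holds for the locally constant version.

Let $S_0,S_1,S_2$ be the normalized weighted moments of these arguments, of orders zero, one, and two. Let $T_0,T_1$ be the corresponding sums against $y_j/q_j-g_n(u)$. The local linear error in estimating $g_n(u)$ is
$$(T_0-S_1'S_2^{-1}T_1)/(S_0-S_1'S_2^{-1}S_1).$$
By (A.1) and Lemma A.1, $S_1=o_p(1)$, $S_0^{-1}$ and $S_2^{-1}$ are $O_p(1)$, and $T_0,T_1=O_p(a_n)$, all uniformly. The error is therefore $T_0/S_0+o_p(a_n)$, which proves (B.3) for type (b). For type (c), the expansions are averaged.

By (1), $|\beta_n(u)|\le ra_nm(K_u)/2$. If all weights are $1/\sigma^2$, Lemma A.1 bounds the stochastic term by $a_n[\{\lambda R(K_u)/I_f(u)\}^{1/2}+o_p(1)]$. This proves the upper bound. The same proof allows weights converging uniformly to $1/\sigma^2$ and bandwidth factors converging to a positive limit.

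For the lower bound, let $O$ be an open set on which the bracket in (6) is within $\eta$ of its maximum. Apply Lemma B.1 with $b$ larger than the support radii of the kernels, and take $f_n=f_{(1,\dots,1)}$. Then $\beta_n(u)=-ra_nm(K_u)/2$ at each $u=u(z_k)$.

Given the regressors, the stochastic terms at these points are independent centered normals with variances $a_n^2\{\Omega(u)+o_p(1)\}/\log n$. If the components are indexed by $\nu$ and have mixing weights $\alpha_\nu$, then
$$\Omega(u)=\int\langle\sigma^2\psi_v^2\rangle(u)\,dv,\qquad\psi_v(x)=\sum_\nu\alpha_\nu K^\nu_u(v)\frac{\delta_\nu(x)f(x)}{\langle\delta_\nu f^2\rangle(u)}.$$
Since $\langle f\psi_v\rangle(u)=K_u(v)$, the Cauchy–Schwarz inequality gives $\Omega(u)\ge R(K_u)/I_f(u)$. The minimum of $M$ independent standard normals is $-\{1+o_p(1)\}\sqrt{\lambda\log n}$. At the point attaining it, bias and noise have the same sign. Letting $\eta\downarrow0$ proves (6). ∎

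**Proof of Theorem 4.2.** (i) Choose $b>0$ with $2c/r<b<b_*(f)$. There are $\eta\in(0,1)$ and a nonempty open $O\subset U$ on which $r^2I_fb^{d+2}\le4d(1-\eta)$. Take the functions of Lemma B.1, with $\omega$ uniformly distributed.

By (B.2), (A.1), and (7), uniformly in $k$,
$$\begin{aligned}D_k^2:=\sum_{x_j\in\mathcal B_k}\frac{(A_k-B_k)^2(x_j)}{\sigma^2(x_j)}&=\Big\{\frac{2r^2b^{d+2}I_f(u(z_k))}{d+2}+o_p(1)\Big\}\log n\\&\le\{4\lambda(1-\eta)+o_p(1)\}\log n .\end{aligned}$$
Given the regressors, recovering $\omega$ consists of $M$ independent testing problems. Their Bayes errors are $\Phi(-D_k/2)\ge n^{-\lambda(1-\eta)/2-o_p(1)}$, where $\Phi$ is the standard normal distribution function. Any rule therefore recovers all of $\omega$ with conditional probability at most $\exp\{-\sum_k\Phi(-D_k/2)\}=o_p(1)$.

The two possible values of $\log f_\omega(z_k)$ differ by $rba_n>2ca_n$. So $\Delta(\hat f,f_\omega)\le ca_n$ permits exact recovery of $\omega$. The average probability of this event tends to zero, and we take for $f_n$ the least favorable $f_\omega$.

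(ii) By (1), the set of functions in the supremum is sequentially compact under locally uniform convergence, and $c_*$ is continuous on it. It thus suffices to consider sequences $f_n\to f$.

Condition on the pilots and apply Lemma A.2 and the upper bound in Lemma 3.2. By (7) and the definition of $b_*$, the resulting constant is
$$\frac{rb_*d}{2(d+2)}+\frac{rb_*}{d+2}=c_*(f).$$
Finally, if $\Delta(\hat f,f_n)$ is finite, then $\hat f_*\ge\hat f$ on $X$, while (1) gives $\hat f(z)L_z(x)\le e^{\Delta(\hat f,f_n)}f_n(x)$ for $z\in X$. Hence $\Delta(\hat f_*,f_n)\le\Delta(\hat f,f_n)$. ∎

**Proof of Theorem 4.3.** Take $i=s$. We may assume that $m(K)$ and $R(K)$ are finite. Let $F_l$ and $Q_l$ be the distribution and quantile functions of $\kappa_l$, and let $P_1,\dots,P_d$ be independent uniforms. Then
$$m(K)=\mathbb E\|(Q_1(P_1),\dots,Q_d(P_d),0)\|.$$
This expectation is unchanged by a cyclic permutation of the $Q_l$. Put $\bar Q=d^{-1}\sum_lQ_l$, with distribution function $\bar F$. Convexity of the norm gives
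$$\begin{aligned}m(K)&\ge\mathbb E\|(\bar Q(P_1),\dots,\bar Q(P_d),0)\|\\&=\int_0^\infty(1-\bar F^d)+\int_{-\infty}^0\{1-(1-\bar F)^d\}\ \ge\ \int\varphi(\bar F),\end{aligned}$$
where $\varphi(t)=1-\max(t,1-t)^d$. The last integral equals $\int_0^1\varphi\,d\bar Q=d^{-1}\sum_l\int\varphi(F_l)$.

Put $J=\int_0^1\sqrt\varphi$. By the Cauchy–Schwarz inequality,
$$J^2=\Big(\int\sqrt{\varphi(F_l)}\,\kappa_l\Big)^2\le\int\varphi(F_l)\int\kappa_l^2 .$$
The arithmetic–geometric mean inequality now gives $m(K)^dR(K)\ge J^{2d}$.

Equality holds throughout if every $F_l$ solves $F'=\sqrt{\varphi(F)}$ with $F(0)=1/2$. The resulting density is even. It has compact support because $\int_0^1\varphi^{-1/2}<\infty$. It is Lipschitz because its derivative on the support is $\varphi'(F)/2$ almost everywhere. Together with (7) and (8), this gives the formula for $e_s$.

For the limit, substitute $y=t^d$ to obtain
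$$d(1-J)=2\int_{2^{-d}}^1(1-\sqrt{1-y})\,y^{1/d-1}dy\ \to\ 4-4\log2 .$$
Thus $J^{2d}\to256e^{-8}$, whereas $s\,m(K_*)^dR(K_*)\to2e^{-2}$. ∎

**Proof of Proposition 6.1.** (i) Let $K=\sum_{\nu=1}^k\alpha_\nu K^\nu$ and $m_\nu=m(K^\nu)$. Then $m(K)=\sum\alpha_\nu m_\nu$. Nonnegativity and the preceding proof give $R(K)\ge J^{2d}\sum\alpha_\nu^2m_\nu^{-d}$. By Hölder's inequality,
$$m(K)^dR(K)\ge J^{2d}\Big(\sum_\nu\alpha_\nu^{(d+2)/(d+1)}\Big)^{d+1}\ge J^{2d}/k .$$

(ii) Efficiency is scale invariant, so take $\kappa$ uniform on $[-1/2,1/2]$. Each component has $R=1$ and
$$m=2\int_{1/2}^1(1-t^d)\,dt=1-2(1-2^{-s})/s.$$
As in (9), the inner product of two distinct components is $\int_{-1/2}^{1/2}(1-|t|)^{s-2}dt=\rho_s$. The mixture therefore has the same $m$ and has $R=\{1+(k-1)\rho_s\}/k$. Substitution in (8) gives the formula. The asymptotic statement follows because $m^d$ and $m(K_*)^d$ both tend to $e^{-2}$, and $\rho_s\sim2/s$. ∎
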